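\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Data-dependent weights in basis pursuit:\\ sharp bounds for Gaussian and structured measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted basis pursuit when the weights may depend on the sensing matrix. Ga\"iffas and Lecu\'e proved that order $s+sC^2\log N$ Gaussian measurements recover an $s$-sparse vector of $\R^N$, where $C$ measures the accuracy of the weights and equals $\sqrt s$ for constant weights. In the first part, we remove the factor $s$ in front of $C^2$ and find the sharp threshold $\sqrt m\approx\sqrt s+C\sqrt{2\log(N/m)}$ for the number $m\ll N$ of measurements. In the second and main part, we treat bounded rows, such as random Fourier or Walsh rows. We prove that order
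\[
s\log s+C^2\log N+C\sqrt{s\log N}\,\log s
\]
measurements suffice, simultaneously for all vectors on a given support and all weights of accuracy $C$, and that each of the three terms is necessary under our assumption on the rows. For $s=N^\theta$ and $C\le\sqrt s$, this is at most of order $s\log^{3/2}N$, whereas Walsh matrices need order $s\log^2N$ rows to be restricted isometries.
\end{abstract}

\section{Introduction}

Compressed sensing is concerned with the reconstruction of a vector with $s$ non-zero coordinates out of $N$ from a small number $m$ of linear measurements. Its standard decoder is basis pursuit, which minimizes the $\ell_1$-norm among the vectors consistent with the data \cite{CRT}. Cand\`es, Wakin and Boyd \cite{CWB} observed that it performs better when the norm is reweighted by means of a previous estimate. Weights obtained in this way are functions of the sensing matrix, so guarantees proved for one fixed weight vector do not apply to them. Ga\"iffas and Lecu\'e \cite[Theorem~2]{GL} gave a guarantee that tolerates any such dependence. It concerns Gaussian matrices, and they left aside the Fourier and Walsh matrices used in practice. Our purpose is to find how many measurements a guarantee of this kind really takes. Section~\ref{sec:gauss} gives the answer for Gaussian matrices, with the sharp constant. Section~\ref{sec:struct} contains the main result, Theorem~\ref{thm:main}, which covers structured matrices, together with lower bounds and an application to the reweighting iterations. All proofs are in Section~\ref{sec:proofs}.

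\section{Weighted basis pursuit with Gaussian measurements}
\label{sec:gauss}

Let $A$ be a real or complex $m\times N$ matrix, with $N\ge3$. Let $I\subset\{1,\dots,N\}$ have cardinality $s$, with $1\le s<N$. We write $|\cdot|_p$ for the $\ell_p$-norm, $h_I$ for the restriction of a vector $h$ to $I$ (extended by zero when convenient), and $A_I$ for the submatrix of columns indexed by $I$. For weights $w\in[0,\infty)^N$, the weighted decoder is
\[
\Delta_w(y)\in\argmin\Big\{|z|_{1,w}:=\sum_{i=1}^N\frac{|z_i|}{w_i}\ :\ Az=y\Big\},
\]
where $w_i=0$ forces $z_i=0$. We write $\Delta_w(Ax)=x$ when $x$ is the only minimizer. The accuracy condition of \cite{GL} requires that $w$ be positive on $I$ and that
\[
A0(I,C):\qquad |w_{I^c}|_\infty\,\big|(1/w)_I\big|_2\le C .
\]
Constant weights satisfy it with $C=\sqrt s$, and $C$ decreases as the weights single out $I$. Once its two auxiliary parameters are eliminated, Theorem~2 of \cite{GL} says the following. If $x$ has support $I$, if $A$ has i.i.d.\ $N(0,1/m)$ entries and if
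\begin{equation}\label{eq:GL}
m\gtrsim s+sC^2\log N,
\end{equation}
then, outside an event of small probability, $A0(I,C)$ implies $\Delta_w(Ax)=x$. Here and below, $\gtrsim$ and $\lesssim$ hide absolute constants.

Other Gaussian results are known. For weights chosen independently of $A$, see \cite{KXAH1,BW}. Mansour and Saab \cite{MS} treat two-valued weights built from an estimate of the support, and show that only the errors of that estimate cost a logarithmic factor. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH2} prove that a two-step scheme improves on basis pursuit for certain random amplitudes. In what follows, both the vector and the weights are arbitrary.

\subsection{The critical accuracy}

The problem is governed by a single number,
\[
C^*(A,I)=\min\big\{|h_{I^c}|_1:\ Ah=0,\ |h_I|_2=1\big\},
\]
with $\min\emptyset=\infty$. The next statement is a variant of the usual null space property.

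\begin{proposition}\label{prop:null}
Let $C>0$.
\begin{enumerate}
\item If $C<C^*(A,I)$, then $\Delta_w(Ax)=x$ for every $x$ supported in $I$ and every $w$ satisfying $A0(I,C)$.
\item If $C>C^*(A,I)$, then reconstruction fails for some $x$ with support $I$ and some $w$ satisfying $A0(I,C)$.
\item In the real case, if $C>\sqrt2\,C^*(A,I)$, then for every $x$ with support $I$ it fails for some $w$ satisfying $A0(I,C)$.
\end{enumerate}
\end{proposition}

Thus, for weights depending on $A$ in any manner, the probability of failure is at most $\P[C^*(A,I)\le C]+\P[A0(I,C)\text{ fails}]$. This is the form of the conclusion in \cite{GL}, and our task is to estimate $C^*(A,I)$.

\subsection{A sharp threshold}

\begin{theorem}\label{thm:gauss}
Let $s<m<N$, let $A$ have i.i.d.\ $N(0,1/m)$ entries and act on $\R^N$, and put $\gamma=\sqrt m-\sqrt s$. For $0<\eps\le1/5$, with probability at least $1-2\exp(-\eps^2\gamma^2/2)$,
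\[
C^*(A,I)>(1-3\eps)\,\gamma\,\Big(2\log\frac{N-s}{\eps(m-s)}\Big)^{-1/2}.
\]
Moreover, if $m\to\infty$, $N/m\to\infty$ and $\limsup s/m<1$, then in probability
\[
C^*(A,I)=(1+o(1))\,\frac{\sqrt m-\sqrt s}{\sqrt{2\log(N/m)}}.
\]
\end{theorem}

In particular, \eqref{eq:GL} can be replaced by $m\gtrsim s+C^2\log(eN/m)$, with probability $1-2e^{-cm}$. A number of measurements proportional to $s$ is then enough for $C$ up to order $\sqrt{s/\log(eN/s)}$, while \eqref{eq:GL} asks for $C\lesssim1/\sqrt{\log N}$. The lower bound on $C^*$ comes from Gordon's theorem \cite{Gordon} and a width computation in the style of \cite{CRPW}. These tools are not available for the matrices to which we now turn.

\section{Weighted basis pursuit with structured measurements}
\label{sec:struct}

From now on, the rows of $\sqrt m\,A$ are independent copies of a random vector $a\in\CC^N$ such that
\begin{equation}\label{eq:H}
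|a|_\infty\le K,\qquad \E\,[\overline{a(i)}\,a(j)]=\one_{i=j}\quad\text{for all }i\in I,\ 1\le j\le N .
\end{equation}
Necessarily $K\ge1$. Nothing is assumed about correlations between coordinates outside $I$. Every bounded orthonormal system satisfies \eqref{eq:H} for every $I$. Two examples with $K=1$ are a random row of the discrete Fourier matrix, and a random \emph{Walsh} row $a(j)=(-1)^{\langle j,X\rangle}$, where $N=2^\nu$, $j\in\mathbb F_2^\nu$ and $X$ is uniform on $\mathbb F_2^\nu$.

Three approaches to such matrices can be found in the literature. The first builds a dual certificate for a single sign pattern. It gives $m\gtrsim K^2s\log N$ for basis pursuit \cite{CRT,CP}, and it extends to weights fixed in advance \cite{Adcock}. The certificate depends on $(\sgn(x)/w)_I$, and the proofs need this vector to be independent of $A$.

The second is the argument of \cite{GL}, which allows dependence but goes through $\max_{j\notin I}|A_I^*A_{\{j\}}|_2$. For Fourier and Walsh rows, $\E|A_I^*A_{\{j\}}|_2^2=s/m$, so the product $sC^2$ appears again.

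The third uses the restricted isometry property (RIP) of order $2s$, which yields $C^*(A,I)\gtrsim\sqrt s$ for all supports. After the works \cite{RV,Bourgain14,HR,BDJR}, Burstein, Iosevich and Krause \cite{BIK1} recently obtained the RIP from order $s\log(2s)\log(2eN/s)$ random rows of a bounded unitary matrix. For $s=N^\theta$ with fixed $0<\theta<1$, this is of order $s\log^2N$, and no result valid for all supports at once can do better. Indeed, B\l asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR} showed that below this order the kernel of a random Walsh matrix contains an $s$-sparse vector. Note also that this approach gains nothing when $C$ is small.

\subsection{Exact recovery below the RIP threshold}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1>0$ such that the following holds. Assume \eqref{eq:H}, let $C>0$ and $0<\eta<1$, and suppose that
\begin{equation}\label{eq:main}
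m\ge c_0K^2\Big[C^2\log N+\big(s+C\sqrt{s\log N}\big)\log(2K^2s)+\big(s+C\sqrt s\big)\log\frac1\eta\Big].
\end{equation}
Then, with probability at least $1-\eta$,
\begin{equation}\label{eq:RE}
|Ah|_2\ge c_1|h_I|_2\quad\text{for all }h\in\CC^N\text{ such that }|h_{I^c}|_1\le C|h_I|_2 .
\end{equation}
On this event $C^*(A,I)>C$, so that $\Delta_w(Ax)=x$ for every $x$ supported in $I$ and every $w$ satisfying $A0(I,C)$.
\end{theorem}

Take $K=1$, $s=N^\theta$ and $\eta=1/N$. Then order $s\log N$ measurements suffice as soon as $C^2\le s/\log N$, and order $s\log^{3/2}N$ suffice in the whole range $C\le\sqrt s$. At these values of $m$, a Walsh matrix is not a restricted isometry. The statement appears to be new even for constant weights. There it says that basis pursuit recovers \emph{all} vectors on a given support, whatever their signs, from order $s\log N+s\sqrt{\log N}\log s$ measurements.

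The factors $\log s$ are due to supports that carry very peaked functions, and they disappear when such functions are excluded. We write $a\cdot h=\sum_ja(j)h_j$.

\begin{theorem}\label{thm:lambda}
Assume \eqref{eq:H} and, for some $2<q<\infty$ and $M\ge1$,
\begin{equation}\label{eq:lambda}
\big(\E|a\cdot v|^q\big)^{1/q}\le M|v|_2\quad\text{for all }v\text{ supported in }I .
\end{equation}
If $m\ge c(q)M^2K^2(s+C^2\log N)$, then \eqref{eq:RE} holds with $c_2/M$ in place of $c_1$, with probability at least $1-2\exp(-c_3m^{(q-2)/(2q-2)})$. Here $c_2,c_3>0$ are absolute and $c(q)$ depends only on $q$.
\end{theorem}

When the coordinates of $a$ are orthonormal, Bourgain's theorem on $\Lambda(q)$-sets \cite{Bourgain89,Talagrand} states that a random set $I$ of size at most $N^{2/q}$ satisfies \eqref{eq:lambda} with probability at least $0.99$, for a constant $M$ depending only on $q$ and $K$. On most supports of that size, Fourier and Walsh matrices therefore need the same order of measurements as Gaussian ones. For basis pursuit on random supports with $m$ proportional to $N$, see \cite{CZJDL}.

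\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $N$ be a power of $2$. The following statements hold with an absolute constant $c$.
\begin{enumerate}
\item For Walsh rows, any $I$ and $s\le m\le N^{1/5}$, with probability at least $1-cN^{-1/10}$,
\[
C^*(A,I)\le5\max\big(1,\sqrt{2m/\log N}\big).
\]
\item For Walsh rows, a subgroup $I$ and $m\le\frac12s\log s$, we have $C^*(A,I)=0$ with probability tending to one as $s\to\infty$.
\item Let $s$ be a power of $2$, $s\log s\le m\le s^2$ and $s^{10}\le N\le e^{\sqrt s}$. There is a real random vector $a$ satisfying \eqref{eq:H} with $K=1$ such that, with probability tending to one as $s\to\infty$,
\[
C^*(A,I)\le\frac{c\,m}{\sqrt{s\log N}\,\log s}.
\]
\end{enumerate}
\end{theorem}

Consider the range of Point~3, with $m$ at least a large multiple of $s\log s$. Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst critical accuracy, over all laws satisfying \eqref{eq:H} with $K=1$, has the exact order
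\[
\min\Big(\sqrt{\frac m{\log N}},\ \frac{m}{\sqrt{s\log N}\,\log s}\Big).
\]
Together with Point~2, this shows that none of the terms $s\log s$, $C^2\log N$ and $C\sqrt{s\log N}\log s$ can be reduced in \eqref{eq:main}. Since $m\ge s$ is always needed, Point~1 also shows that Theorem~\ref{thm:lambda} has the optimal order for Walsh rows when $C\ge5$ and $m\le N^{1/5}$.

\begin{remark}
The example in Point~3 has correlated coordinates outside $I$. We do not know whether the mixed term is needed when all coordinates are orthonormal. It matters only when $s<C^2\log N<s\log^2s$, and it never exceeds $s\log s+C^2\log N$ by more than a factor $\sqrt{\log s}$.
\end{remark}

\subsection{Iterating the weights}

A lower bound on $C^*$ also controls the reweighting algorithm itself, with no assumption left on the weights. We consider the iteration of \cite{CWB} with a decreasing parameter, a device used for reweighted least squares in \cite{CY,DDFG}:
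\[
x^0=0,\qquad x^{k+1}=\Delta_{w^k}(Ax),\qquad w_i^k=|x_i^k|+\eps_k,\qquad\eps_k=2^{-k}\eps_0 .
\]
Any minimizer may be chosen at each step. The first step is plain basis pursuit.

\begin{proposition}\label{prop:iter}
Let $x$ have support $I$, and suppose that for every $t>0$ at most $b$ indices satisfy $t<|x_i|\le2t$. If $\eps_0\ge2|x|_\infty$ and $C^*(A,I)\ge17\sqrt{b\log_2(2b)}$, then $x^{k+1}=x$ whenever $\eps_k\le\min_{i\in I}|x_i|$.
\end{proposition}

Suppose that $b\log(2b)\log N\le s$, which means that the amplitudes are spread over many scales. By Theorem~\ref{thm:main}, the iteration recovers all such vectors on a given support from order $s\log s$ Fourier or Walsh measurements. Under \eqref{eq:lambda}, order $s$ measurements are enough.

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:gauss}}

\subsubsection{Proof of Proposition~\ref{prop:null}}

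Write $C^*=C^*(A,I)$. Let $C<C^*$ and $h\in\ker A\setminus\{0\}$. Then $|h_{I^c}|_1>C|h_I|_2$. Put $\omega=|w_{I^c}|_\infty$. If $\omega=0$, then $x+h$ is excluded, because $h_{I^c}\neq0$. Otherwise,
\[
|x+h|_{1,w}-|x|_{1,w}\ge\frac{|h_{I^c}|_1}{\omega}-|(1/w)_I|_2\,|h_I|_2\ge\frac{|h_{I^c}|_1-C|h_I|_2}{\omega}>0 .
\]
This proves Point~1.

For the other points, take $h\in\ker A$ with $|h_I|_2=1$ and $|h_{I^c}|_1=C^*$. We use weights equal to $1$ outside $I$ and to $1/\beta_i$ on $I$, where $\beta\in(0,\infty)^I$ and $|\beta|_2=C$. They satisfy $A0(I,C)$.

For Point~2 and $i\in I$, set $x_i=-h_i$ if $h_i\ne0$ and $x_i=1$ otherwise. Then $|x+h|_{1,w}-|x|_{1,w}=C^*-\sum_{i\in I}\beta_i|h_i|$, which is negative when $\beta$ is close to $(C|h_i|)_{i\in I}$.

For Point~3, after replacing $h$ by $-h$ if needed, the set $I_-=\{i\in I:h_ix_i<0\}$ satisfies $|h_{I_-}|_2\ge1/\sqrt2$. The derivative of $|\cdot|_{1,w}$ at $x$ in the direction $h$ is $C^*+\sum_{i\in I}\beta_i\sgn(x_i)h_i$. Its infimum over $\beta$ is $C^*-C|h_{I_-}|_2<0$. \qed

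\subsubsection{Proof of Theorem~\ref{thm:gauss}}

Let $G=\sqrt m\,A$. Define $t>0$ by $(N-s)e^{-t^2/2}=\eps(m-s)$, put $C=(1-3\eps)\gamma/t$, and let $T$ be the set of unit vectors with $|h_{I^c}|_1\le C|h_I|_2$. Let $g$ be a standard Gaussian vector of $\R^N$. Gordon's inequality \cite{Gordon} gives
\[
\E\min_{h\in T}|Gh|_2\ge\sqrt m-1-\E\max_{h\in T}\langle g,h\rangle .
\]
For $h\in T$,
\begin{align*}
\langle g,h\rangle&\le(|g_I|_2+tC)|h_I|_2+\sum_{j\notin I}(|g_j|-t)_+|h_j|\\
&\le\Big((|g_I|_2+tC)^2+\sum_{j\notin I}(|g_j|-t)_+^2\Big)^{1/2}.
\end{align*}
We have $\E(|g_j|-t)_+^2\le e^{-t^2/2}$ and $\sqrt s+tC=\sqrt m-3\eps\gamma$. Hence
\[
\Big(\E\max_{h\in T}\langle g,h\rangle\Big)^2\le(\sqrt m-3\eps\gamma)^2+\eps(m-s)\le(\sqrt m-2\eps\gamma)^2,
\]
where the last step uses $m-s=\gamma(2\sqrt m-\gamma)\le\gamma(2\sqrt m-5\eps\gamma)$. We may assume $\eps\gamma\ge1$, since the claim is empty otherwise. Then $\E\min_T|Gh|_2\ge\eps\gamma$. The minimum is a $1$-Lipschitz function of $G$, so it vanishes with probability at most $e^{-\eps^2\gamma^2/2}$. This proves the first statement, and with it the asymptotic lower bound.

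For the upper bound, let $\sigma$ be the least singular value of $G_I$ and $y$ a corresponding unit left singular vector. We have $\sigma\le(1+o(1))\gamma$ in probability. To see this, pass to a subsequence along which $s/m$ converges. If the limit is positive, use the Marchenko--Pastur law. If it is zero, bound $\sigma$ by the norm of one column.

Let the $m-s$ rows of $V$ be an orthonormal basis of the orthogonal complement of the range of $G_I$. Given $G_I$, the vector $g=G_{I^c}^\top y$ and the matrix $VG_{I^c}$ are independent and standard Gaussian. Let $L$ index the $\ell=\lceil m\log(N/m)\rceil$ largest values $|g_j|$. Since $\ell\to\infty$ and $\log((N-s)/\ell)\sim\log(N/m)$, all these values exceed $(1-o(1))\sqrt{2\log(N/m)}$ with probability tending to one.

Let $z$ be the orthogonal projection of $g_L$ onto $\ker(VG_L)$. This kernel is a uniformly distributed subspace of $\R^L$ of codimension $m-s=o(\ell)$. Thus $|z|_2=(1-o(1))|g_L|_2$ in probability. As $G_Lz$ lies in the range of $G_I$, there is $h\in\ker G$ with $h_{I^c}=z$. It satisfies
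\[
|z|_2^2=\langle g_L,z\rangle=-\langle y,G_Ih_I\rangle\le\sigma|h_I|_2 .
\]
Therefore
\[
C^*(A,I)\le\frac{\sigma|z|_1}{|z|_2^2}\le\frac{\sigma\sqrt\ell}{|z|_2}\le\frac{(1+o(1))\gamma}{\sqrt{2\log(N/m)}},
\]
which completes the proof. \qed

\subsection{Proofs for Section~\ref{sec:struct}}

Our starting point is the following consequence of \eqref{eq:H}:
\begin{equation}\label{eq:corr}
\E\,|a\cdot h_I|\,|a\cdot h|\ \ge\ \E\,\overline{(a\cdot h_I)}\,(a\cdot h)=|h_I|_2^2 .
\end{equation}
We transfer this lower bound to the sample by giving short descriptions of the level sets of the two factors.

Several ingredients are borrowed. Decompositions into level sets were used for the RIP by Bourgain \cite{Bourgain14} and by Haviv and Regev \cite{HR}. The use of one potential to pay for corrections at all scales is due to Burstein, Iosevich and Krause \cite{BIK1,BIK2}. Our predictor is the $p$-norm perceptron of \cite{GLS}. Describing a function by the mistakes of a predictor, and bounding deviations by description length, are classical in learning theory \cite{BPS,BEHW}, as is the second sample of Vapnik and Chervonenkis.

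The new step is Proposition~\ref{prop:product}, in which two descriptions are nested. The expensive one costs a logarithm per correction, and it sees $a\cdot h$ only at a coarse resolution. The fine description of $a\cdot h$ is carried out inside level sets that are already known, where that logarithm is not paid.

\subsubsection{Predictors and descriptions}

Let $n=2m$. A \emph{correction} is a triple $(k,\zeta,\delta)$ with $1\le k\le n$, $\zeta\in\{\pm1,\pm\mathrm i\}$ and $\delta>0$. A \emph{predictor} assigns a vector of $\CC^n$ to every finite, possibly empty, sequence of corrections $(k_l,\zeta_l,\delta_l)_l$. We denote by $P_l$ the vector assigned to the first $l$ terms. A set $\cU\subset\CC^n$ has \emph{budget} $D$ if there is a predictor such that, for every $u\in\cU$ and every finite sequence of corrections,
\begin{equation}\label{eq:budget}
\re\big(\zeta_l\,(u-P_{l-1})_{k_l}\big)\ge\delta_l/2\ \text{ for all }l\quad\Longrightarrow\quad\sum_l\delta_l^2\le D .
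\end{equation}
By scaling, $\cU/R$ then has budget $D/R^2$ for every $R>0$.

\begin{lemma}\label{lem:budget}
Let $a_1,\dots,a_n\in\CC^N$ satisfy $|a_k|_\infty\le K$, and let $C\ge0$. The set of vectors $(a_k\cdot h)_{k\le n}$ with $|h_I|_2\le1$ and $|h_{I^c}|_1\le C$ has budget $8K^2(s+6C^2\log N)$.
\end{lemma}

\begin{proof}
Let $p=2\log N\geq 2$, $\beta=s+6C^2\log N$ and $\Psi(y)=\frac12|y_I|_2^2+\frac12C^2|y_{I^c}|_p^2$. Write the real differential of $\Psi$ at $y$ as $z\mapsto\re(z\cdot G(y))$.

For $F(t)=|y+tz|_p^p$, H\"older's inequality gives $F''\le p(p-1)F^{1-2/p}|z|_p^2$. Hence $(F^{2/p})''\le2(p-1)|z|_p^2$ wherever $F\neq0$, and $F^{2/p}$ is continuously differentiable everywhere. Since $|z|_p^2\le e|z|_\infty^2$, we obtain
\[
\Psi(y+z)\le\Psi(y)+\re(z\cdot G(y))+\tfrac\beta2|z|_\infty^2 .
\]
Put $\lambda=1/(2\beta K^2)$ and define the predictor by
\[
y_0=0,\qquad y_l=y_{l-1}+\lambda\delta_l\zeta_la_{k_l},\qquad P_l=(a_k\cdot G(y_l))_{k\le n}.
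\]
Let $h$ be as in the statement and $\Phi_l=\Psi(y_l)-\re(y_l\cdot h)$. Then $\Phi_0=0$. Also $\Phi_l\ge-1$, because $|y\cdot h|\le|y_I|_2+C|y_{I^c}|_p$. Under the hypothesis of \eqref{eq:budget},
\[
\Phi_l-\Phi_{l-1}\le-\frac{\lambda\delta_l^2}2+\frac{\beta\lambda^2K^2\delta_l^2}2=-\frac{\delta_l^2}{8\beta K^2}.
\]
Summing over $l$ gives the result.
\end{proof}

Suppose that a predictor follows a target $u\in\cU$, and let $P$ be its current value. A \emph{visit} of the coordinate $k$, with precision $\delta$ and rate $\kappa\in(0,1/2]$, goes as follows.
\begin{itemize}
\item While $|u_k-P_k|>\delta$, take the first $\zeta\in\{\pm1,\pm\mathrm i\}$, in a fixed order, with $\re(\zeta(u_k-P_k))\ge\delta/2$. Write the letter $\zeta$ and give the correction $(k,\zeta,\delta)$ to the predictor.
\item Then write the letter $*$, and call the current $P_k$ the \emph{reading}.
\end{itemize}
The visit ends, by \eqref{eq:budget}, and the reading is within $\delta$ of $u_k$. We give probability $\kappa/4$ to each letter $\zeta$ and probability $1-\kappa$ to $*$. The \emph{cost} of a word is minus the logarithm of the product of the probabilities of its letters. Thus a visit with $\nu$ corrections costs at most
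\begin{equation}\label{eq:cost}
2\kappa+\nu\log(4/\kappa).
\end{equation}

A \emph{procedure} runs finitely many predictors, each with its own target, makes a bounded number of visits, and outputs a set $S\subset\{1,\dots,n\}$. The choice of the next visit (predictor, coordinate, precision and rate), the decision to stop and the output may depend only on the letters already written. The readings are functions of those letters, so they may be used freely. In particular, a complete word $\omega$ determines its cost $\ell(\omega)$ and the output $S(\omega)$, with no reference to the targets.

Let $J$ be a random set containing one element of each pair $\{k,m+k\}$, $k\le m$, chosen uniformly and independently.

\begin{lemma}\label{lem:occam}
Fix a procedure and $t>0$. With probability at least $1-e^{-t}$, every complete word $\omega$ satisfies
\[
|S(\omega)|\le4\big(|S(\omega)\cap J|+\ell(\omega)+t\big).
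\]
\end{lemma}

\begin{proof}
If letters are drawn one after another with the probabilities above, distinct complete words are disjoint outcomes. Hence $\sum_\omega e^{-\ell(\omega)}\le1$. For a fixed set $S$, we have $\E e^{-|S\cap J|}\le e^{-|S|/4}$. This is checked pair by pair, from $(1+e^{-1})/2\le e^{-1/4}$ and $e^{-1}\le e^{-1/2}$. Therefore
\[
\E\sum_\omega\exp\big(|S(\omega)|/4-|S(\omega)\cap J|-\ell(\omega)\big)\le1,
\]
and Markov's inequality concludes the proof.
\end{proof}

\subsubsection{An inequality for products}

\begin{proposition}\label{prop:product}
There are absolute constants $c,\tau_0>0$ with the following property. Let $\cF,\cU\subset\CC^n$ have budgets $d$ and $D$, with $0<d\le D$. Suppose that $|f|_\infty\le\sqrt d$ on $\cF$ and $|u|_\infty\le U\le\sqrt D$ on $\cU$. Let $0<\tau\le\tau_0$ and $t>0$. With probability at least $1-e^{-t}$, all $f\in\cF$ and $u\in\cU$ satisfy
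\begin{equation}\label{eq:product}
\sum_{k=1}^n|f_ku_k|\le c\Big(\tau|f|_2^2+\frac{|u_J|_2^2+D}{\tau}+\sqrt{dD}\log(4n)+U\sqrt d\;t\Big).
\end{equation}
\end{proposition}

\begin{proof}
We take $\tau_0\le1$. Put $R=\sqrt{D/d}\ge1$ and $W_k=\max(|f_k|,|u_k|/R)$, so that $W_k\le\sqrt d$. For $i\ge0$ and $j\ge1$, set
\[
\delta_j=2^{-j}\sqrt d,\qquad r_i=2^i\tau,\qquad\kappa_i=4^{-i}/2 .
\]

\emph{Step 1: the procedures.} Fix $i$. We run three predictors, which are never reset. Two \emph{coarse} ones follow $f$ and $u/R$, each with budget $d$. A \emph{fine} one follows $u$, with budget $D$. Stage $j=1,2,\dots$ has two parts.
\begin{itemize}
\item Both coarse predictors visit, in increasing order, every $k\notin B_1\cup\dots\cup B_{j-1}$, with precision $\delta_j$ and rate $1/n$. Let $B_j$ be the set of those $k$ for which at least one of the two readings has modulus at least $2\delta_j$.
\item The fine predictor visits, in increasing order, every $k\in B_j$, with precision $r_i\delta_j$ and rate $\kappa_i$. Let $S_{ij}$ be the set of those $k$ whose reading has modulus at least $2r_i\delta_j$.
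\end{itemize}
The sets $B_j$ do not depend on $i$, and they partition $\{k:W_k>0\}$. We have
\begin{equation}\label{eq:level}
\delta_j\le W_k\le6\delta_j\qquad(k\in B_j).
\end{equation}
For $j\ge2$, the upper bound holds because $k$ was not selected at stage $j-1$. For $j=1$, it follows from $W_k\le\sqrt d$. Moreover,
\begin{equation}\label{eq:sandwich}
\{k\in B_j:|u_k|\ge3r_i\delta_j\}\subset S_{ij}\subset\{k\in B_j:|u_k|\ge r_i\delta_j\}.
\end{equation}
On $B_j$ we have $|u_k|\le\min(U,6R\delta_j)$. So $S_{ij}$ is empty unless $(i,j)$ belongs to
\[
\cP=\{(i,j):\ r_i\le6R,\ r_i\delta_j\le U\}.
\]

Stages $1,\dots,j$, with output $S_{ij}$, form a procedure. Let $\ell_{ij}$ be the cost of the word that it writes for $(f,u)$. Apply Lemma~\ref{lem:occam} to each of these procedures, with $t+i+j+1$ in place of $t$. With probability at least $1-e^{-t}$, for all $f,u,i,j$,
\begin{equation}\label{eq:occam}
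|S_{ij}|\le4\big(|S_{ij}\cap J|+\ell_{ij}+t+i+j+1\big).
\end{equation}
We work on this event.

\emph{Step 2: the costs.} Let $\nu_j$ and $\nu'_{ij}$ be the numbers of coarse and fine corrections at stage $j$. By \eqref{eq:budget},
\[
\sum_j\delta_j^2\nu_j\le2d,\qquad\sum_j\delta_j^2\nu'_{ij}\le D/r_i^2 .
\]
By \eqref{eq:cost}, the cost $\lambda_{ij}$ of stage $j$ alone satisfies
\[
\lambda_{ij}\le4+\nu_j\log(4n)+4^{-i}|B_j|+3(i+1)\nu'_{ij}.
\]
Now $\ell_{ij}=\sum_{j'\le j}\lambda_{ij'}$, and $\sum_j\delta_j^2|B_j|\le|W|_2^2$ by \eqref{eq:level}. Hence
\[
\sum_j\delta_j^2\ell_{ij}=\frac43\sum_j\delta_j^2\lambda_{ij}\lesssim d\log(4n)+4^{-i}|W|_2^2+\frac{(i+1)D}{r_i^2}.
\]
Multiply by $r_i$ and sum over the indices $i$ with $r_i\le6R$. Since $Rd=\sqrt{dD}$,
\begin{equation}\label{eq:sumcost}
\sum_{\cP}r_i\delta_j^2\ell_{ij}\lesssim\sqrt{dD}\log(4n)+\tau|W|_2^2+D/\tau .
\end{equation}
Next, $\sum_\cP r_i\delta_j^2\le\sum_j2U\delta_j=2U\sqrt d$. Also $i+j+1\le(j+1)r_i/\tau$, and $\sum_\cP(j+1)r_i^2\delta_j^2\lesssim R^2d=D$. Thus
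\begin{equation}\label{eq:sumt}
\sum_{\cP}r_i\delta_j^2\,(t+i+j+1)\lesssim U\sqrt d\;t+D/\tau .
\end{equation}

\emph{Step 3: summation.} For $k\in B_j$, the inclusions \eqref{eq:sandwich} give
\[
\frac{|u_k|-3\tau\delta_j}{6}\le\sum_{i:\,k\in S_{ij}}r_i\delta_j\le2|u_k| .
\]
Together with \eqref{eq:level}, this yields
\begin{gather*}
\sum_{k=1}^nW_k|u_k|\le36\sum_\cP r_i\delta_j^2|S_{ij}|+18\tau|W|_2^2,\\
\sum_\cP r_i\delta_j^2|S_{ij}\cap J|\le2\sum_{k\in J}W_k|u_k| .
\end{gather*}
Combining these bounds with \eqref{eq:occam}, \eqref{eq:sumcost} and \eqref{eq:sumt}, we find an absolute constant $c'$ such that
\[
\sum_{k=1}^nW_k|u_k|\le c'\Big(\sum_{k\in J}W_k|u_k|+\tau|W|_2^2+\frac D\tau+\sqrt{dD}\log(4n)+U\sqrt d\;t\Big).
\]
As $R\ge1$, we have $W_k^2\le|f_k|^2+W_k|u_k|$. If $c'\tau_0\le1/2$, the contribution of $W_k|u_k|$ to $\tau|W|_2^2$ is absorbed by the left-hand side. Finally,
\[
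|f_ku_k|\le W_k|u_k|\le|f_ku_k|+|u_k|^2\le\tau|f_k|^2+2|u_k|^2/\tau,
\]
and \eqref{eq:product} follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Let $a_1,\dots,a_{2m}$ be independent copies of $a$, the first $m$ being the rows of $\sqrt m\,A$. Let $T=\{h:|h_I|_2=1,\ |h_{I^c}|_1\le C\}$. For $h\in T$, put $f_k=a_k\cdot h_I$ and $u_k=a_k\cdot h$. Use Lemma~\ref{lem:budget} once with $0$ and once with $C$. It shows that, conditionally on the $a_k$, Proposition~\ref{prop:product} applies with
\begin{equation}\label{eq:param}
d=8K^2s,\qquad D=8K^2(s+6C^2\log N),\qquad U=K(\sqrt s+C).
\end{equation}
Exchanging $a_k$ and $a_{m+k}$ does not change the law of the sequence. Hence, with probability at least $1-e^{-t}$ over the $a_k$, inequality \eqref{eq:product} holds for all $h\in T$ with $J=\{1,\dots,m\}$. In that case $|u_J|_2^2=m|Ah|_2^2$.

Choose $t=\log(4/\eta)$, $\tau=\min(\tau_0,1/(48c))$ and $c_1^2=\tau/(8c)$. Since $\log y\le\sqrt y$ for $y>0$,
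\[
\sqrt{dD}\log(8m)\le\sqrt{dD}\log(8d)+\sqrt{Dm}.
\]
For $c_0$ large enough, \eqref{eq:main} therefore implies
\begin{equation}\label{eq:small}
c\big(D/\tau+\sqrt{dD}\log(4n)+U\sqrt d\;t\big)\le m/8,\qquad m\ge16K\sqrt s\,U .
\end{equation}

Let $\mathcal B$ be the event that $\|A_I\|_{2\to2}^2\le2$ and $\min_{h\in T}|Ah|_2\le c_1$. Fix $a_1,\dots,a_m$ in $\mathcal B$ and a minimizer $h$. The variable $Z=|a\cdot h_I|\,|a\cdot h|$ is bounded by $K\sqrt s\,U$, and $\E Z\ge1$ by \eqref{eq:corr}. With respect to $a_{m+1},\dots,a_{2m}$, the inequalities of Chebyshev and Markov give
\[
\P\Big[\sum_{k>m}|f_ku_k|<\frac m2\Big]\le\frac{4K\sqrt s\,U}{m\,\E Z}\le\frac14,\qquad\P\Big[\sum_{k>m}|f_k|^2>4m\Big]\le\frac14 .
\]
So, with conditional probability at least $1/2$, the left-hand side of \eqref{eq:product} is at least $m/2$ and $|f|_2^2\le6m$. The right-hand side is then at most $3m/8$, by \eqref{eq:small} and the choice of $\tau$ and $c_1$, so that \eqref{eq:product} fails. It follows that $\P[\mathcal B]\le2e^{-t}=\eta/2$.

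Finally, $A_I^*A_I$ is a sum of independent positive semidefinite matrices of norm at most $K^2s/m$, and its mean is the identity. The matrix Chernoff inequality \cite[Theorem~1.1]{Tropp} gives
\[
\P\big[\|A_I\|_{2\to2}^2>2\big]\le s\,(e/4)^{m/(K^2s)}\le\eta/2 .
\]
Thus $\min_T|Ah|_2>c_1$ with probability at least $1-\eta$, and \eqref{eq:RE} follows by homogeneity. The last assertion is Point~1 of Proposition~\ref{prop:null}. \qed

\subsubsection{Proof of Theorem~\ref{thm:lambda}}

We keep $T$, $u$, and the parameters \eqref{eq:param}. Let $\alpha=q/(q-1)\in(1,2)$. By \eqref{eq:corr}, \eqref{eq:lambda} and H\"older's inequality, $\E|a\cdot h|^\alpha\ge M^{-\alpha}$ for $h\in T$.

For $j\ge1$, set now $\delta_j=2^j\sqrt{D/n}$. Consider the procedure in which a new predictor for $u$ visits all coordinates with precision $\delta_j$ and rate $4^{-j}$, and outputs those whose reading has modulus at least $2\delta_j$. It makes at most $D/\delta_j^2=4^{-j}n$ corrections, so its cost is $\lesssim j4^{-j}n$. If $\delta_j\le U$, then $4^{-j}n\ge1$. Apply Lemma~\ref{lem:occam} with $t+j$ in place of $t$. With probability at least $1-e^{-t}$, for all $h\in T$ and all $j$ with $\delta_j\le U$,
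\[
\#\{k:|u_k|\ge3\delta_j\}\lesssim\#\{k\in J:|u_k|\ge\delta_j\}+j4^{-j}n+t .
\]
We multiply by $\delta_j^\alpha$ and sum over these $j$, using that for $y\geq0$
\[
y^\alpha\le(3\delta_1)^\alpha+36\sum_{j:\,3\delta_j\le y}\delta_j^\alpha,\qquad\sum_{j:\,\delta_j\le y}\delta_j^\alpha\le2y^\alpha .
\]
Since $\sum_jj2^{(\alpha-2)j}<\infty$, this gives, with an absolute constant $c\ge1$,
\begin{equation}\label{eq:alpha}
\sum_{k=1}^n|u_k|^\alpha\le c\sum_{k\in J}|u_k|^\alpha+c\,U^\alpha t+c'(q)\,n\,(D/n)^{\alpha/2}.
\end{equation}
As before, we may take $J=\{1,\dots,m\}$, and then $\sum_{k\in J}|u_k|^\alpha\le m|Ah|_2^\alpha$.

Choose $c_2=1/(8c)$ and $t=m/(8c(MU)^\alpha)$. For $c(q)$ large enough, the last term of \eqref{eq:alpha} is at most $mM^{-\alpha}/8$, and $m\ge8(MU)^2$. Fix $a_1,\dots,a_m$ such that $|Ah|_2\le c_2/M$ for some $h\in T$. The right-hand side of \eqref{eq:alpha} is then at most $3mM^{-\alpha}/8$. By Chebyshev's inequality, the left-hand side is at least $mM^{-\alpha}/2$ with conditional probability at least $1-4(MU)^\alpha/m\ge1/2$. Hence $\P[\min_T|Ah|_2\le c_2/M]\le2e^{-t}$. It remains to note that $t\ge m^{1-\alpha/2}/(8c)$ and $1-\alpha/2=(q-2)/(2q-2)$. \qed

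\subsubsection{Proof of Theorem~\ref{thm:lower}}

\emph{Point 1.} We may assume that $N$ is large. Translating the column indices only changes the signs of the rows, so we may also assume $0\in I$. Let $H=\sqrt m\,A$ have columns $\xi_j$. Then $\xi_0=(1,\dots,1)^\top$, and the other columns are uniform on $\{\pm1\}^m$ and pairwise independent. Put $\eps=\min(1,\sqrt{\log N/(2m)})$ and consider, for $j\notin I$, the Riesz products $\pi_j=\prod_{k\le m}(1+\eps\xi_j(k))\ge0$. They satisfy
\[
\E\pi_j=1,\qquad\E\pi_j\xi_j=\eps\xi_0,\qquad\E\pi_j^2=(1+\eps^2)^m\le\sqrt N .
\]
Let $v_j=\pi_j/(N-s)$ for $j\notin I$, let $v_I=0$, and let $\rho=Hv-\eps\xi_0$. By pairwise independence, $\operatorname{Var}|v|_1\le2/\sqrt N$ and $\E|\rho|_2^2\le2m/\sqrt N$. Note that $\eps^2\ge1/m$. Outside an event of probability $\lesssim m^2/\sqrt N\le N^{-1/10}$, we thus have $|v|_1\le2$ and $|\rho|_2\le\eps/2$, and the $m$ rows are distinct.

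In that case $HH^\top=N\,\mathrm{Id}$. So $z=H^\top\rho/N$ satisfies $Hz=\rho$ and $|z|_1\le\sqrt N|z|_2=|\rho|_2$. With $e_0$ the basis vector of index $0$, the vector $h=v-\eps e_0-z$ lies in $\ker A$. It has $|h_I|_2\ge\eps/2$ and $|h_{I^c}|_1\le5/2$. Hence $C^*(A,I)\le5/\eps$.

\medskip
\emph{Point 2.} The rows of $\sqrt m\,A_I$ are independent and uniform among the $s$ characters of $I$. By the coupon collector theorem, one of them is missing with probability tending to one. Then $A_I$ has rank less than $s$, and $C^*(A,I)=0$.

\medskip
\emph{Point 3.} Let $s$ be large, and put
\[
R=\lceil8m/(s\log s)\rceil\le s,\qquad Q=\lfloor\tfrac1{10}\log_2N\rfloor\le\sqrt s .
\]
The coordinates of $a$ will be functions of a uniform point of $\mathcal X=\{1,\dots,s\}\times\{1,\dots,R\}$. Let $\Pi$ denote averaging over the second variable. For $i\in I$, the $a(i)$ are the $s$ Walsh functions of the first variable, an orthonormal basis of the range of $\Pi$. For $j\notin I$, we take $a(j)=(\psi_j-\Pi\psi_j)/2$. Here $sR$ of the functions $\psi_j$ are the indicators of the points of $\mathcal X$, and the remaining $N'=N-s-sR\ge N/2$ take values in $\{\pm1\}$. Any choice of the latter gives \eqref{eq:H} with $K=1$. We draw them uniformly at random, independently of each other and of the sample.

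Each point $(k,1)$ is missed by the $m$ sample points with probability at least $e^{-2m/(sR)}\ge s^{-1/4}$, and these events are negatively correlated. By Chebyshev's inequality, at least $Q$ such points are missed with probability tending to one. Let $S$ consist of the first $Q$ of them, and condition on the sample.

For each of the $N'$ random functions, let $\pi_j=2^Q$ if $\psi_j=1$ on $S$, and $\pi_j=0$ otherwise. Then $\E\pi_j=1$, $\E\pi_j\psi_j=\one_S$ and $\E\pi_j^2\le N^{1/10}$. Hence $\sum_j\pi_j/N'\to1$ in probability, and
\[
\E\sum_{\xi\in\mathcal X}\Big|\frac1{N'}\sum_j\pi_j\psi_j(\xi)-\one_S(\xi)\Big|\le sR\sqrt{N^{1/10}/N'}\le\sqrt2\,N^{-1/4}.
\]
We cancel this error with the indicators of points. With probability tending to one, we get $\one_S=\sum_{j\notin I}v_j\psi_j$ with $|v|_1\le3$. By Fubini's theorem, the $\psi_j$ can be fixed so that this holds with probability tending to one over the sample alone.

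On that event, $\one_S=\Pi\one_S+\sum_{j\notin I}2v_ja(j)=a\cdot h$ for a vector $h$ with
\[
|h_{I^c}|_1\le6,\qquad|h_I|_2=\|\Pi\one_S\|_{L_2}=\sqrt{Q/s}\,/R .
\]
No sample point is in $S$, so $Ah=0$. Thus $C^*(A,I)\le6R\sqrt{s/Q}\lesssim m/(\sqrt{s\log N}\log s)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:iter}}

We show by induction that $|x^k-x|_\infty\le\eps_k/2$. This holds for $k=0$. Assume it for $k$, and write $\eps=\eps_k$ and $h=x^{k+1}-x\in\ker A$. Then $w_i^k\le3\eps/2$ outside $I$, and $w_i^k\ge|x_i|+\eps/2$ on $I$. Let $I_0=\{i\in I:|x_i|\le\eps/(48b)\}$. The minimality of $x^{k+1}$ gives
\[
|h_{I^c}|_1\le\frac{3\eps}2\sum_{i\in I}\frac{\min(|x_i|,|h_i|)}{|x_i|+\eps/2}\le3|x_{I_0}|_1+\frac32V|h_I|_2,
\]
where $V^2=\sum_{i\in I\setminus I_0}\eps^2/(|x_i|+\eps/2)^2$. Counting by dyadic intervals, we have
\[
|x_{I_0}|_1\le\eps/24,\qquad V^2\le4b\lceil\log_2(48b)\rceil+4b/3\le30\,b\log_2(2b).
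\]
Hence $C^*(A,I)\ge\max(1,3V)$. Since $|h_I|_2\le|h_{I^c}|_1/C^*(A,I)$, we obtain
\[
|h|_\infty\le|h_{I^c}|_1\le6|x_{I_0}|_1\le\eps/4=\eps_{k+1}/2,
\]
which completes the induction. When $\eps_k\le\min_{i\in I}|x_i|$, the set $I_0$ is empty and $h=0$. \qed

\begin{thebibliography}{99}
\small

\bibitem{Adcock} B. Adcock. Infinite-dimensional compressed sensing and function interpolation. \emph{Found. Comput. Math.} 18, 2018. arXiv:1509.06073.

\bibitem{BW} B. Bah and R. Ward. The sample complexity of weighted sparse approximation. arXiv:1507.06736, 2015.

\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. In \emph{Proc. COLT}, 2009.

\bibitem{BLLMR} J. B\l asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. In \emph{Proc. FOCS}, 2019.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. \emph{Inform. Process. Lett.} 24, 1987.

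\bibitem{Bourgain89} J. Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. \emph{Acta Math.} 162, 227--245, 1989.

\bibitem{Bourgain14} J. Bourgain. An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, 2014.

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994, 2020.

\bibitem{BIK1} W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem{BIK2} W. Burstein, A. Iosevich and B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025, 2026.

\bibitem{CP} E. Cand\`es and Y. Plan. A probabilistic and RIPless theory of compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.

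\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory} 52, 2006.

\bibitem{CWB} E. Cand\`es, M. Wakin and S. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{J. Fourier Anal. Appl.} 14, 2008.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{CY} R. Chartrand and W. Yin. Iteratively reweighted algorithms for compressive sensing. In \emph{Proc. ICASSP}, 2008.

\bibitem{CZJDL} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu. A linear sparsity guarantee on random supports for subsampled unitary matrices. arXiv:2612.01557, 2026.

\bibitem{DDFG} I. Daubechies, R. DeVore, M. Fornasier and C. S. G\"unt\"urk. Iteratively reweighted least squares minimization for sparse recovery. \emph{Comm. Pure Appl. Math.} 63, 2010.

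\bibitem{GL} S. Ga\"iffas and G. Lecu\'e. Weighted algorithms for compressed sensing and matrix completion. arXiv:1107.1638, 2011.

\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

\bibitem{GLS} A. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. \emph{Machine Learning} 43, 2001.

\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Proc. SODA}, 2016.

\bibitem{KXAH1} M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi. Weighted $\ell_1$ minimization for sparse recovery with prior information. arXiv:0901.2912, 2009.

\bibitem{KXAH2} M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. \emph{IEEE Trans. Inform. Theory} 61, 5116--5128, 2015.

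\bibitem{MS} H. Mansour and R. Saab. Recovery analysis for weighted $\ell_1$-minimization using a null space property. arXiv:1412.1565, 2014.

\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.

\bibitem{Talagrand} M. Talagrand. Sections of smooth convex bodies via majorizing measures. \emph{Acta Math.} 175, 1995.

\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\end{thebibliography}

\end{document}
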